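# Darling–Erdős laws for detecting changes in predictive regressions with persistent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the null distribution of the maximally selected, heteroscedasticity robust standardized CUSUM of residuals in a regression on an intercept and $d-1$ lagged autoregressive predictors. The roots may be stationary, mildly integrated or local to unity, in any mixture. The standardized innovations are i.i.d. with four moments. Their volatilities are deterministic, bounded away from zero and infinity, and Hölder continuous at the two ends of the sample. If $p$ predictors are nearly integrated, at least one of these is endogenous, and the rest are stationary, then the Darling–Erdős limit has $d+p+2$ degrees of freedom instead of $d$. The usual test then has asymptotic size one, and its false detections fall near the end of the sample. We compute the constants in the limit and derive data-based critical values whose asymptotic size is correct uniformly in the roots and volatilities, for each fixed innovation law. The main step is an exact tail formula for the supremum of reverse recursive Dickey–Fuller type statistics.

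## 1. Introduction

Standardized cumulative sum (CUSUM) statistics are attractive because their null limit depends so little on the model. The extreme value law of Darling and Erdős (1956) holds for random vectors (Dierickx and Einmahl, 2018), for linear regressions (Csörgő and Horváth, 1997) and for stationary autoregressions (Davis et al., 1995). In each case the norming involves only the sample size and the number of parameters. Horváth, Rice and Zhao (2025) show that this remains true when the errors and covariates are piecewise stationary, although the limits of other CUSUM functionals change. Polynomial trends alter a constant in the norming, but not the degrees of freedom (Aue et al., 2008). In random coefficient autoregressions the law holds with or without stationarity (Horváth et al., 2024).

One application that motivates Horváth, Rice and Zhao (2025) is the prediction of equity returns. There the predictors often have roots near one, and they are *endogenous*: their innovations are correlated with the regression error (Stambaugh, 1999). Such nearly integrated covariates are outside the theory just described. Paye and Timmermann (2006) found by simulation that they severely distort break tests. The limit of the trimmed sup-Wald statistic of Andrews (1993) then depends on local-to-unity parameters, which cannot be estimated consistently (Katsouris, 2023). Georgiev et al. (2018) obtain critical values for local-to-unity predictors by extending the fixed regressor bootstrap of Hansen (2000). Pivotal self-normalized tests are available for stationary and near-stationary predictors (Hoga, 2024), and for changes in the mean under nonstationary noise (Heinrichs and Mies, 2026). We know of no published extreme value theory for break tests with endogenous integrated predictors.

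We consider the model

$$
y_i=\sum_{r=1}^{R+1}\mathbf x_i^\top\boldsymbol\beta_r\,\mathbb 1\{k_{r-1}<i\le k_r\}+\epsilon_i,\qquad \mathbf x_i=(1,v_{i-1,1},\dots,v_{i-1,d-1})^\top, \tag{1.1}
$$

where $k_0=0$, $k_{R+1}=N$, and

$$
\epsilon_i=g_0(i/N)\eta_{i,0},\qquad v_{i,j}=\phi_jv_{i-1,j}+g_j(i/N)\eta_{i,j},\quad 1\le j<d. \tag{1.2}
$$

The null hypothesis is $H_0:\boldsymbol\beta_1=\dots=\boldsymbol\beta_{R+1}$. Let $\hat\epsilon_i$ be the full sample least squares residuals, and put

$$
\mathbf Z_k=\sum_{i\le k}\mathbf x_i\hat\epsilon_i,\quad \mathbf A_k=\sum_{i\le k}\mathbf x_i\mathbf x_i^\top,\quad \hat{\mathbf G}_k=\sum_{i\le k}\mathbf x_i\mathbf x_i^\top\hat\epsilon_i^2,\quad \mathbf P_k=\mathbf A_k\mathbf A_N^{-1}.
$$

We standardize $\mathbf Z_k$ by

$$
\hat{\boldsymbol\Sigma}_k=(\mathbf I-\mathbf P_k)\hat{\mathbf G}_k(\mathbf I-\mathbf P_k)^\top+\mathbf P_k(\hat{\mathbf G}_N-\hat{\mathbf G}_k)\mathbf P_k^\top .
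$$

For serially uncorrelated scores, this is the sample version of the normalization in Theorem 2.2 of Horváth, Rice and Zhao (2025). The test statistic is

$$
T_N=\max_{\log N\le k\le N-\log N}T_N(k),\qquad T_N(k)=\big(\mathbf Z_k^\top\hat{\boldsymbol\Sigma}_k^{-1}\mathbf Z_k\big)^{1/2}.
$$

If $\hat{\boldsymbol\Sigma}_k$ is singular, $T_N(k)$ means $\sup_{\mathbf w}\mathbf w^\top\mathbf Z_k/(\mathbf w^\top\hat{\boldsymbol\Sigma}_k\mathbf w)^{1/2}$, with $0/0=0$. Adding constants to the predictors does not change $T_N$.

We show that persistence combined with endogeneity changes the degrees of freedom in the limit of $T_N$. The new limit is nevertheless free of the volatilities and of the local-to-unity parameters, and everything in it can be estimated. The proof starts from the mixture likelihood ratio identity of sequential analysis (Robbins and Siegmund, 1970; Lai and Siegmund, 1977). At the end of the sample we apply it in reversed time, where the score is not a martingale and the mixture concentrates on atypical paths of explosive models.

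Section 2 states the new Darling–Erdős law, and Section 3 treats arbitrary configurations of roots. Section 4 gives critical values and proves consistency against multiple changes. Section 5 concludes. The proofs are in Appendices A and B.

## 2. Persistent and endogenous predictors

Let $\boldsymbol\eta_i=(\eta_{i,0},\dots,\eta_{i,d-1})^\top$, and let $\|\cdot\|$ be the Euclidean or operator norm.

**Assumption 2.1.** The $\boldsymbol\eta_i$ are i.i.d., with a law that does not depend on $N$. Their coordinates have mean zero and variance one, $E\|\boldsymbol\eta_1\|^4<\infty$, and $(\eta_{1,1},\dots,\eta_{1,d-1})$ has a non-singular covariance matrix.

For $J\subset\{1,\dots,d-1\}$, let $\rho_J\in[0,1]$ be the multiple correlation of $\eta_{1,0}$ with $(\eta_{1,j})_{j\in J}$, and set $\rho_\emptyset=0$. The value $\rho_J=1$ is allowed, so the model includes an autoregression with an intercept. In the next two assumptions $K\ge1$ and $\alpha>0$ are fixed, while $g_j$, $\phi_j$ and the initial values may depend on $N$.

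**Assumption 2.2.** For $0\le j<d$ and $0\le t\le 1$, we have $1/K\le g_j(t)\le K$ and $|g_j(t)-g_j(0)|+|g_j(1-t)-g_j(1)|\le Kt^\alpha$.

No smoothness is needed in the interior, and the number of variance changes is unrestricted. We measure the persistence of the $j$th predictor by its memory length

$$
n_j=\min\{N,\max(1,|1-\phi_j|^{-1})\}.
$$

**Assumption 2.3.** For $1\le j<d$, we have $-1+1/K\le\phi_j\le1+K/N$ and $Ev_{0,j}^4\le Kn_j^2$. The initial values are independent of $\{\boldsymbol\eta_i,\ i\ge1\}$.

The classical norming functions are

$$
a(x)=(2\log x)^{1/2},\qquad b_m(x)=2\log x+\frac m2\log\log x-\log\Gamma(m/2).
$$

For $p\ge1$, let $\mathbf z(t)=(1,\mathbf Y(t)^\top)^\top$, where $\mathbf Y$ is a standard Brownian motion in $\mathbb R^{p-1}$. Define

$$
\Delta_p=E\Big(\det\int_0^1\mathbf z\mathbf z^\top dt\Big)^{1/2},\qquad 
\kappa_p=\frac{2^{3p/2+3}\,\Gamma(p/2+1)\,\Gamma(p+5/2)}{\sqrt\pi\,(p+1)!\,(d+p+2)}\,\Delta_p .
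$$

In particular $\Delta_1=1$.

**Theorem 2.1.** *Assume $H_0$ and Assumptions 2.1–2.3. Let $J$ be a set of $p\ge1$ predictors such that $\min_{j\in J}\log n_j/\log N\to\gamma>0$, and let $n_j=O(1)$ for $j\notin J$. If $\rho_J>0$, then for all $x$*

$$
\lim_{N\to\infty}P\{a(\log N)T_N\le x+b_{d+p+2}(\log N)\}=\exp\big(-\gamma\kappa_p\rho_J^{\,p+2}e^{-x}\big).
$$

*Moreover, if $\hat k$ maximizes $T_N(k)$, then $\log(N-\hat k)/(\gamma\log N)$ converges in distribution to the uniform law on $[0,1]$.*

For roots $\phi_j=1+c_j/N$ we have $\gamma=1$, and the $c_j$ do not enter the limit. With an intercept and one such predictor there are two coefficients, but the centering is $b_5(\log N)$ and the limit is $\exp(-3\sqrt{\pi/2}\,\rho^3e^{-x})$.

**Remark 2.1.** Since $b_{d+p+2}(\log N)-b_d(\log N)\to\infty$, the usual Darling–Erdős test rejects a true null with probability tending to one under the conditions of Theorem 2.1. Simulating $T_N$ with fixed regressors and independent standard normal responses does not repair this. The simulated model has all $\rho_J=0$, so by Theorem 3.2 below its centering is $b_d(\log N)+O(1)$.

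## 3. Arbitrary autoregressive roots

On a window of length $t$, the predictors with $n_j\gg t$ behave like random walks and those with $n_j\ll t$ like stationary series. This leads to the following processes.

Let $d=1+p+q$. Let $(W,\mathbf X,\mathbf B)$ be a Brownian motion in $\mathbb R\times\mathbb R^p\times\mathbb R^q$ with unit variances. Its only non-zero cross-covariance is $EW(t)X_1(t)=\rho t$, where $0\le\rho\le1$, and $\rho=0$ if $p=0$. With $\mathbf x(t)=(1,\mathbf X(t)^\top)^\top$, put

$$
\mathbf V(t)=\operatorname{diag}\Big(\int_0^t\mathbf x\mathbf x^\top dr,\ t\mathbf I_q\Big),\qquad 
\mathbf S^+(t)=\begin{pmatrix}\int_0^t\mathbf x\,dW\\ \mathbf B(t)\end{pmatrix}.
$$

Obtain $\mathbf S^-(t)$ from $\mathbf S^+(t)$ by adding $\rho t$ to the coordinate $\int_0^tX_1dW$, and define

$$
Q^\pm(t)=\mathbf S^\pm(t)^\top\mathbf V(t)^{-1}\mathbf S^\pm(t).
$$

The process $Q^+$ describes the beginning of the sample, and $Q^-$ describes its end. For $p=\rho=1$ and $q=0$ they are twice the limits of the forward and reverse recursive $F$ statistics of Dickey and Fuller (1981). By Brownian scaling, $Q^\pm(e^t)$ are stationary. Let

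$$
\lambda_m(u)=\frac{u^me^{-u^2/2}}{2^{m/2}\Gamma(m/2)}.
$$

**Theorem 3.1.** *Put $r(u)=(1+p/d)\lambda_d(u)$ if $\rho=0$, in which case $Q^+=Q^-$. Put $r(u)=\kappa_p\rho^{p+2}\lambda_{d+p+2}(u)$ if $\rho>0$. The following hold as $u\to\infty$.*

*(i) $P\{\sup_{1\le t\le e^n}Q^-(t)\ge u^2\}\sim n\,r(u)$, uniformly in the integers $1\le n\le u^5$.*

*(ii) If $L=L(u)\ge0$ and $Lr(u)=O(1)$, then $P\{\sup_{1\le t\le e^L}Q^-(t)<u^2\}=e^{-Lr(u)}+o(1)$.*

*(iii) If $\rho>0$, then $P\{\sup_{1\le t\le e}Q^+(t)\ge u^2\}=O(\lambda_{d+p}(u))$.*

The proof suggests an informal reading of the exponent. A high value occurs when some linear combination of the integrated predictors imitates, over the window, a series that reverts to its mean at a rate of order $u^2$. The freedom to choose this combination and its mean produces the factor $u^p$. On such paths the statistic is unusually sensitive to the first observations of the window. At the end of the sample it is this endpoint that moves with $k$, which produces a further factor $u^2$.

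We now add the contributions of all window lengths. Let $J(t)=\{j:n_j>t\}$ and $p(t)=|J(t)|$, and set

$$
\Lambda_N(u)=\int_1^N\Big[2\Big(1+\frac{p(t)}d\Big)\lambda_d(u)+\kappa_{p(t)}\,\rho_{J(t)}^{\,p(t)+2}\,\lambda_{d+p(t)+2}(u)\Big]\frac{dt}t , \tag{3.1}
$$

with $\kappa_0=0$. The integral is a sum of at most $d$ explicit terms.

**Theorem 3.2.** *Assume $H_0$ and Assumptions 2.1–2.3. If $u_N\to\infty$ and $\Lambda_N(u_N)\to\lambda\in(0,\infty)$, then*

$$
\lim_{N\to\infty}P\{T_N\le u_N\}=e^{-\lambda}.
$$

The roots need not converge at any particular rate, or at all. If all $n_j$ are bounded, we recover the limit $\exp(-2e^{-x})$ with centering $b_d(\log N)$. If all $\rho_J$ vanish, then $\Lambda_N(u)=2(\log N+d^{-1}\sum_j\log n_j)\lambda_d(u)$. Thus persistence without endogeneity changes only a constant, as polynomial trends do.

## 4. The computation of critical values

Only $\log n_j$ enters (3.1), so it suffices to estimate the order of magnitude of $n_j$. With $\bar v_j=N^{-1}\sum_{i=1}^Nv_{i-1,j}$, let

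$$
\hat n_j=\sum_{i=1}^N(v_{i-1,j}-\bar v_j)^2\Big/\sum_{i=1}^{N-1}(v_{i,j}-v_{i-1,j})^2 .
$$

Let $\hat\rho_J^2$ be the uncentered $R^2$ from regressing $\hat\epsilon_i$ on $(v_{i,j}-v_{i-1,j})_{j\in J}$ over $N-N^{1/2}<i<N$. Define $\hat\Lambda_N$ by inserting $\hat n_j$ and $\hat\rho_J$ in (3.1). Both $\Lambda_N$ and $\hat\Lambda_N$ decrease on $[\sqrt{2d+1},\infty)$. For a level $0<\omega<1$ and large $N$, let $\hat c_N$ be the root in this interval of

$$
\hat\Lambda_N(u)=-\log(1-\omega).
$$

**Theorem 4.1.** *Fix $K$, $\alpha$ and a law of $\boldsymbol\eta_1$ that satisfies Assumption 2.1. Under $H_0$,*

$$
\lim_{N\to\infty}\sup\big|P\{T_N>\hat c_N\}-\omega\big|=0,
$$

*where the supremum is over all volatilities, roots and initial values that satisfy Assumptions 2.2 and 2.3.*

The corrected critical value satisfies $\hat c_N\sim(2\log\log N)^{1/2}$, like the classical one. To describe the power, let $\mathbf D_N=\operatorname{diag}(1,n_1^{1/2},\dots,n_{d-1}^{1/2})$.

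**Theorem 4.2.** *Assume (1.1), (1.2) and Assumptions 2.1–2.3. Let $k_r=\lfloor Nt_r\rfloor$ with fixed $0<t_1<\dots<t_R<1$. If*

$$
\frac N{\log\log N}\max_{1\le r\le R}\|\mathbf D_N(\boldsymbol\beta_{r+1}-\boldsymbol\beta_r)\|^2\to\infty,
$$

*then $P\{T_N>\hat c_N\}\to1$.*

For a nearly integrated predictor, the test therefore detects slope changes of any order larger than $(\log\log N)^{1/2}/N$.

## 5. Conclusion

In the predictive regression (1.1)–(1.2), the Darling–Erdős limit is unaffected by the heteroscedasticity of Assumption 2.2. However, $p$ nearly integrated predictors add $p+2$ degrees of freedom as soon as one of them is endogenous. A single formula gives valid critical values from stationarity to the local-to-unity region.

Our assumptions exclude serially dependent innovations, which Horváth, Rice and Zhao (2025) allow, and they keep the innovation correlations constant. The results are asymptotic, and they are not uniform as a non-zero $\rho_J$ tends to zero. We have not studied their finite sample accuracy.

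## Appendix A. Proof of Theorem 3.1

Throughout, $C$ and $\delta$ are positive constants that may change from line to line, and $D=d+p+2$. Other notation is local to each appendix.

We use the following perturbation bound. Suppose that $\mathbf A$ is positive definite, $\mathbf A'$ is symmetric, $\max(1,\|\mathbf A^{-1}\|,\|\mathbf S\|)\le x$, and $\|\mathbf A-\mathbf A'\|+\|\mathbf S-\mathbf S'\|\le\varepsilon\le1/(2x)$. Then $(1-x\varepsilon)\mathbf A\le\mathbf A'\le(1+x\varepsilon)\mathbf A$, so

$$
\big|\,\|\mathbf A^{-1/2}\mathbf S\|-\|\mathbf A'^{-1/2}\mathbf S'\|\,\big|\le Cx^3\varepsilon . \tag{A.1}
$$

**Lemma A.1.** *(i) Let $\Xi$ be a standard Brownian motion. There are variables $\omega_c$, depending only on $c\in\mathbb R$ and $\Xi$, with $\sup_cE\omega_c^{-k}<\infty$ for all $k\ge1$, such that every solution of $dU=cU\,dt+s\,d\Xi$ satisfies*

$$
(1+|c|)\int_0^1U^2dt\ge s^2\omega_c^2 .
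$$

*(ii) $\|\mathbf V(1)^{-1}\|$ has moments of all orders.*

*Proof.* Let $f_j(t)=\sqrt2\sin(\pi jt)$ and $\zeta_j=\int_0^1f_j\,d\Xi$. The functions $f_j'+cf_j$ are orthogonal, with squared norms $\pi^2j^2+c^2$. Integration by parts gives $\int_0^1(f_j'+cf_j)U\,dt=-s\zeta_j$. By Bessel's inequality we may take

$$
\omega_c^2=(1+|c|)\sum_{j\ge1}\frac{\zeta_j^2}{\pi^2j^2+c^2}.
$$

Keeping the first $n=\lceil|c|+2k\rceil$ terms gives $\omega_c^2\ge\chi_n^2/(Cn)$, which proves (i).

Now apply Bessel's inequality with $c=0$ to all linear combinations of $1$ and the coordinates of $\mathbf X$. It shows that the demeaned Gram matrix of $\mathbf X$ dominates $(\pi n)^{-2}$ times a standard Wishart matrix with $n$ degrees of freedom, for every $n$. The determinant of that Gram matrix is $\det\mathbf V(1)$. Hence $1/\det\mathbf V(1)$ has all moments, and (ii) follows. ∎

**The mixture identity.** Let $(\mathbf S,Q)$ be either of the pairs $(\mathbf S^\pm,Q^\pm)$. For $\boldsymbol\theta\in\mathbb R^d$ put $\|\boldsymbol\theta\|_t^2=\boldsymbol\theta^\top\mathbf V(t)\boldsymbol\theta$, $\hat{\boldsymbol\theta}(t)=\mathbf V(t)^{-1}\mathbf S(t)$ and

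$$
\ell_\theta(t)=\boldsymbol\theta^\top\mathbf S(t)-\tfrac12\|\boldsymbol\theta\|_t^2=\tfrac12Q(t)-\tfrac12\|\boldsymbol\theta-\hat{\boldsymbol\theta}(t)\|_t^2 .
$$

Since $\|\hat{\boldsymbol\theta}(t)\|_t^2=Q(t)$,

$$
2\ell_\theta(t)\le Q(t)-\big(\|\boldsymbol\theta\|_t-Q(t)^{1/2}\big)^2. \tag{A.2}
$$

Let $\sigma$ be a positive bounded stopping time, $A\in\mathcal F_\sigma$ and $0<K'\le\infty$. A Gaussian integral in $\boldsymbol\theta$ gives

$$
P(A)=\frac{(2\pi)^{-d/2}}{P\{\chi_d\le K'\}}\int E\Big[e^{\ell_\theta(\sigma)-Q(\sigma)/2}\det\mathbf V(\sigma)^{1/2};\,A,\ \|\boldsymbol\theta-\hat{\boldsymbol\theta}(\sigma)\|_\sigma\le K'\Big]d\boldsymbol\theta . \tag{A.3}
$$

The process $\exp(\boldsymbol\theta^\top\mathbf S^+(t)-\|\boldsymbol\theta\|_t^2/2)$ is a martingale, because its integrand grows at most linearly in the Brownian path (Karatzas and Shreve, 1991, Corollary 3.5.16). Let $P_\theta$ be the measure with this density process.

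If $\rho=0$, the law of $\mathbf X$ under $P_\theta$ does not depend on $\boldsymbol\theta$. If $\rho>0$, write $\mathbf X=(X_1,\mathbf Y^\top)^\top$ and

$$
\boldsymbol\theta=\Big(\frac{ca}\rho,\ \frac c\rho,\ \frac{c\,\mathbf b^\top}\rho,\ u\boldsymbol\vartheta^\top\Big)^\top,\qquad d\boldsymbol\theta=\rho^{-p-1}u^q|c|^p\,dc\,da\,d\mathbf b\,d\boldsymbol\vartheta ,
$$

where $\mathbf b\in\mathbb R^{p-1}$ and $\boldsymbol\vartheta\in\mathbb R^q$. Put $U=a+X_1+\mathbf b^\top\mathbf Y$ and $s=(1+\|\mathbf b\|^2)^{1/2}$. Then

$$
\|\boldsymbol\theta\|_t^2=(c/\rho)^2\int_0^tU^2dr+u^2\|\boldsymbol\vartheta\|^2t .
$$

By Girsanov's theorem, all the $P_\theta$ can be realized on one space. Start from a copy $(W^\circ,X_1^\circ,\mathbf Y,\mathbf B^\circ)$ of the original Brownian motion, define the standard Brownian motion $\Xi=(X_1^\circ+\mathbf b^\top\mathbf Y)/s$, and solve

$$
dU=cU\,dt+s\,d\Xi,\qquad U(0)=a .
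$$

The processes $W$, $X_1$ and $\mathbf B$ are obtained by adding the drifts $cU/\rho$, $cU$ and $u\boldsymbol\vartheta$. All the stochastic integrals are polynomials in $a$, so they are defined simultaneously for all $a$.

For $\mathcal F_\sigma$-measurable $F\ge0$, the term $\rho t$ in $\mathbf S^-$ gives

$$
E[e^{\ell_\theta(\sigma)}F]=E_\theta F\quad\text{for }Q^+,\qquad E[e^{\ell_\theta(\sigma)}F]=E_\theta[e^{c\sigma}F]\quad\text{for }Q^-. \tag{A.4}
$$

Finally, let $\Delta(t)=(\det\int_0^t\mathbf z\mathbf z^\top dr)^{1/2}$, so that $E\Delta(t)=\Delta_pt^{p-1/2}$. Let $\mathcal R(t)$ be the squared $L^2[0,t]$ distance from $X_1$, or equivalently from $U$, to the span of the coordinates of $\mathbf z$. Then

$$
\det\mathbf V(t)^{1/2}=t^{q/2}\Delta(t)\mathcal R(t)^{1/2}.
$$

**Explosive coordinates.** For $\rho>0$ and $c>1$, write

$$
U(t)=Ze^{ct}+s\xi(t),\qquad Z=a+s\int_0^\infty e^{-cr}d\Xi(r),\qquad \xi(t)=-\int_t^\infty e^{-c(r-t)}d\Xi(r).
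$$

Here $\xi$ is a stationary Ornstein–Uhlenbeck process with variance $1/(2c)$. By Fubini's theorem, integration over $a$ can be replaced path by path by integration over $Z$. We then substitute

$$
Z=\pm e^{-cw},\qquad y(t)=|Z|e^{ct}=e^{c(t-w)},\qquad c=2\rho^2u^2\nu .
$$

This gives $e^{c\sigma}da=c\,y(\sigma)\,dw$ and

$$
u^{-2}\|\boldsymbol\theta\|_t^2=2c\nu\int_0^tU^2dr+\|\boldsymbol\vartheta\|^2t. \tag{A.5}
$$

Consequently, for any jointly measurable events $A_\theta$,

$$
\int_{c>1}E_\theta\big[e^{c\sigma}\det\mathbf V(\sigma)^{1/2};A_\theta\big]d\boldsymbol\theta=2^{p+1}\rho^{p+2}u^D\sum_\pm\int_{c>1}\nu^{p+1/2}E[H;A_\theta]\,d\nu\,d\mathbf b\,d\boldsymbol\vartheta\,dw, \tag{A.6}
$$

where $H=y(\sigma)\sigma^{q/2}\Delta(\sigma)(2c\mathcal R(\sigma))^{1/2}$. On the right, $Z$ is held fixed and $a$ is random. The limit of $H$ will be

$$
h(w)=\Big(\frac{m(w)}\nu-s^2w\Big)_+^{1/2}w^{q/2}\Delta(w)\Big(\frac{m(w)}\nu\Big)^{1/2},\qquad m(w)=(1-\|\boldsymbol\vartheta\|^2w)_+ .
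$$

**Lemma A.2.** *(i) Fix $\mathbf b$ and let $c\to\infty$. Uniformly in $Z\in\mathbb R$ and $1\le t\le e$, both $2c\int_0^tU^2dr$ and $2c\mathcal R(t)$ equal $(1+o_P(1))(y(t)^2+s^2t)$.*

*(ii) For $\rho>0$,*

$$
(2\pi)^{-d/2}e^{-u^2/2}\,2^{p+2}\rho^{p+2}u^D\int\nu^{p+1/2}\int_1^eEh(w)\,dw\,d\nu\,d\mathbf b\,d\boldsymbol\vartheta=r(u).
$$

*Proof.* Uniformly in $t\le e$ we have $\xi(t)=o_P(1)$ and $2c\int_0^t\xi^2dr=t+o_P(1)$. The cross term in $2c\int_0^tU^2dr$ is at most $4sy(t)\sup|\xi|$. This proves the claim for $2c\int_0^tU^2dr$.

Next, $c\int_0^t\xi\,dr=\xi(t)-\xi(0)-\Xi(t)=O_P(1)$ uniformly in $t\le e$, and $c^{1/2}\xi$ is bounded in $L^2[0,e]$ in probability. Approximating the continuous process $\mathbf z$ by step functions gives $\sup_{t\le e}\|c^{1/2}\int_0^t\xi\mathbf z\,dr\|=o_P(1)$. Therefore

$$
c^{1/2}\Big\|\int_0^tU\mathbf z\,dr\Big\|=o_P(1)(y(t)+s).
$$

Projection on $\mathbf z$ is thus negligible, which proves (i).

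For (ii), integration over $\nu$ gives

$$
\int_0^\infty\nu^{p+1/2}Eh(w)\,d\nu=\Delta_p\,\frac{\Gamma(p+\frac12)\Gamma(\frac32)}{\Gamma(p+2)}\;s^{-2p-1}\,w^{q/2-1}m(w)^{p+3/2}.
$$

Also,

$$
\int s^{-2p-1}d\mathbf b=\frac{\pi^{(p-1)/2}\Gamma(\frac p2+1)}{\Gamma(p+\frac12)},\qquad \int w^{q/2}m(w)^{p+3/2}d\boldsymbol\vartheta=\frac{\pi^{q/2}\Gamma(p+\frac52)}{\Gamma(\frac D2+1)},
$$

and $\int_1^edw/w=1$. Multiplying these factors gives (ii). ∎

**Lemma A.3.** *We have $P\{\sup_{1\le t\le e}Q^-(t)\ge u^2\}\le(1+o(1))r(u)$, and Theorem 3.1(iii) holds.*

*Proof.* Let $\tau=\inf\{t\ge1:Q(t)\ge u^2\}$ and $A(u)=\{\tau\le e,\ Q(\tau)\le(u+1)^2\}$. An overshoot is possible only at $t=1$, so $P\{\tau\le e\}\le\sum_{j\ge0}P(A(u+j))$. It therefore suffices to bound $P(A(u))$.

Apply (A.3) with $K'=u^{1/2}$, and bound $e^{-Q(\tau)/2}$ by $e^{-u^2/2}$. The event inside the integral is contained in

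$$
A_\theta=\big\{\tau\le e,\ |\,\|\boldsymbol\theta\|_\tau/u-1|\le2u^{-1/2}\big\}.
$$

*The case $\rho=0$.* Write $\boldsymbol\theta=u\boldsymbol\theta'$, and let $t(\boldsymbol\theta')$ be the unique solution of $\|\boldsymbol\theta'\|_t=1$. The pathwise upper limit of $\det\mathbf V(\tau)^{1/2}\mathbb 1_{A_\theta}$ is at most $\det\mathbf V(t(\boldsymbol\theta'))^{1/2}\mathbb 1\{1\le t(\boldsymbol\theta')\le e\}$. By Lemma A.1(ii), $\det\mathbf V(e)^{1/2}\mathbb 1\{\|\boldsymbol\theta'\|_1\le2\}$ is an integrable majorant. The set $\{t(\boldsymbol\theta')\ge t\}$ is an ellipsoid of volume $\pi^{d/2}\det\mathbf V(t)^{-1/2}/\Gamma(d/2+1)$. Hence

$$
E\int_{1\le t(\boldsymbol\theta')\le e}\det\mathbf V(t(\boldsymbol\theta'))^{1/2}d\boldsymbol\theta'=\frac{\pi^{d/2}}{2\Gamma(d/2+1)}E\log\frac{\det\mathbf V(e)}{\det\mathbf V(1)}=\frac{\pi^{d/2}(d+p)}{d\,\Gamma(d/2)}, \tag{A.7}
$$

because $\det\mathbf V(t)$ has the law of $t^{d+p}\det\mathbf V(1)$. Multiplying by $(2\pi)^{-d/2}u^de^{-u^2/2}$ gives $r(u)$.

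*The case $\rho>0$: a bound for all $c$.* On $A_\theta$, for large $u$, we have $c^2\int_0^\tau U^2dr\le4u^2$ and $\|\boldsymbol\vartheta\|\le2$. Since $X_1(t)=X_1^\circ(t)+c\int_0^tU\,dr$, bounding $\mathcal R(\tau)$ by the smaller of $\int_0^\tau X_1^2dr$ and $\int_0^\tau U^2dr$ gives

$$
\mathcal R(\tau)^{1/2}\le C\big(u+\sup_{t\le e}|X_1^\circ(t)|\big)/(1+|c|).
$$

Put $R_c=u(1+|c|)^{1/2}/|c|$. For a given path of $\Xi$, the values of $a$ with $c^2\int_0^1U^2dr\le4u^2$ form an interval of length at most $CR_c$. By Lemma A.1, this interval is empty unless $s\omega_c\le2R_c$. The Cauchy–Schwarz inequality now yields

$$
\int E_\theta[\det\mathbf V(\tau)^{1/2};A_\theta]\,da\le\frac{CuR_c}{1+|c|}\min\{1,(R_c/s)^{2p}\}\,\mathbb 1\{\|\boldsymbol\vartheta\|\le2\}.
$$

Multiplying by the Jacobian and integrating over $\mathbf b$ and $\boldsymbol\vartheta$ leaves

$$
Cu^d(1+|c|)^{p/2-1}\min(1,R_c^{p+1}).
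$$

The integral of this over $c$ is $O(u^{d+p})$, which proves Theorem 3.1(iii). For $Q^-$ and $c\le1$, the additional factor in (A.4) satisfies $e^{c\tau}\le Ce^{-|c|}$. That region therefore contributes only $O(u^d)$.

*The process $Q^-$ for $c>1$.* We use (A.6) with $\sigma=\tau$. Put $G_u=\sum_\pm\int H\mathbb 1_{A_\theta}\,dw$. For any $M>0$, however $\tau$ depends on $w$,

$$
\int y(\tau)\mathbb 1\{1\le\tau\le e,\ y(\tau)\le M\}\,dw\le\int_{1-(\log M)/c}^\infty\min(M,e^{c(e-w)})\,dw\le eM. \tag{A.8}
$$

On $A_\theta$, (A.5) gives $2c\int_0^\tau U^2dr\le4/\nu$. Hence $\nu s^2\omega_c^2\le4$, and the triangle inequality in $L^2[0,\tau]$ gives

$$
y(\tau)\le M:=C\Big(\nu^{-1/2}+s\Big(c\int_0^e\xi^2dr\Big)^{1/2}\Big).
$$

By (A.8), Lemma A.1 and Hölder's inequality, for every $k$,

$$
(EG_u^2)^{1/2}\le C\nu^{-1/2}(\nu^{-1/2}+s)\min\{1,(\nu s^2)^{-k}\}\,\mathbb 1\{\|\boldsymbol\vartheta\|\le2\}. \tag{A.9}
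$$

For $k>p+1$, the integral of this bound against $\nu^{p+1/2}d\nu$ is $Cs^{-2p-1}\mathbb 1\{\|\boldsymbol\vartheta\|\le2\}$. This is integrable in $(\mathbf b,\boldsymbol\vartheta)$.

Now fix $(\nu,\mathbf b,\boldsymbol\vartheta)$. By (A.5) and Lemma A.2(i), $H\le h(\tau)+o_P(1)$ on $A_\theta$, uniformly in $w$. If $\varepsilon\le y(\tau)\le M$, then $|\tau-w|=|\log y(\tau)|/c=o_P(1)$, again uniformly. By (A.8), the values of $w$ with $y(\tau)<\varepsilon$ contribute at most $C\varepsilon\nu^{-1/2}\Delta(e)$. Since $h$ is continuous and $\varepsilon$ is arbitrary,

$$
G_u\le2\int_1^eh(w)\,dw+o_P(1).
$$

The bound (A.9) allows us to take expectations and then to integrate the upper limit. Lemma A.2(ii) completes the proof. ∎

**Lemma A.4.** *Let $\sigma=\inf\{t\ge\exp(-u^5):Q^-(t)\ge u^2\}$. Then $P\{1<\sigma\le e\}\ge(1-o(1))r(u)$.*

*Proof.* Write $Q=Q^-$, and let $u\to\infty$ along a sequence. We use (A.3) with $K'=\infty$, noting that $Q(\sigma)=u^2$ when $1<\sigma\le e$. For $0<\varepsilon<1$, let

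$$
B_\theta=\big\{\sigma\le e,\ |\,\|\boldsymbol\theta\|_\sigma/Q(\sigma)^{1/2}-1|>\varepsilon\big\}.
$$

Lemma A.3 and stationarity give $P\{\sigma\le e,\ Q(\sigma)\ge x^2\}\le Cu^5x^De^{-x^2/2}$ for $x\ge u$. By (A.2),

$$
E\sup_{\boldsymbol\theta}e^{\ell_\theta(\sigma)}\mathbb 1_{B_\theta}\le E\big[e^{(1-\varepsilon^2)Q(\sigma)/2};\sigma\le e\big]\to0. \tag{A.10}
$$

*The case $\rho=0$.* Fix $\boldsymbol\theta'=\boldsymbol\theta/u$, and work on the event $1<t(\boldsymbol\theta')<e$. Under $P_\theta$ and given $\mathbf X$, the variable $\|\hat{\boldsymbol\theta}(e)-\boldsymbol\theta\|_e$ has the $\chi_d$ law. Hence $\sigma\le e$ outside an event of vanishing probability. By (A.10), $P_\theta(B_\theta)\to0$, so $\|\boldsymbol\theta'\|_\sigma\ge1-o_P(1)$. This forces $\sigma>1$, so $Q(\sigma)=u^2$ and $\sigma\to t(\boldsymbol\theta')$ in probability. Fatou's lemma and (A.7) give the claim.

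*The case $\rho>0$.* Fix $(c,\mathbf b,\boldsymbol\vartheta)$ with $c>1$. Let $P^Z$ be the joint law of $a$ and the path when $Z$ is held fixed, as in (A.6). Let $\sigma'=\sigma\wedge e$, and let $\varphi$ be the $N(0,s^2/(2c))$ density.

Under $P_\theta$, the strong Markov property shows that the conditional density of $Z$ given $\mathcal F_{\sigma'}$ is $z\mapsto e^{c\sigma'}\varphi(ze^{c\sigma'}-U(\sigma'))$. Let $F_a\in\mathcal F_{\sigma'}$ be jointly measurable events, and let $f\ge0$. By Fubini's theorem and (A.4),

$$
\int f(z)P^z(F_a)\,dz=\int E_\theta[f(Z);F_a]\,da=\int f(z)\,E\!\int\mathbb 1_{F_a}e^{\ell_\theta(\sigma')}\varphi\big(ze^{c\sigma'}-U(\sigma')\big)\,da\,dz .
$$

Under $P$, neither $\sigma'$ nor $U(\sigma')-a$ depends on $a$, so the factor $\varphi$ integrates to one in $a$. Thus, for almost every $Z$,

$$
P^Z(F_a)\le E\sup_ae^{\ell_\theta(\sigma')}\mathbb 1_{F_a}. \tag{A.11}
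$$

Now fix a sign and a point $(\nu,\mathbf b,\boldsymbol\vartheta,w)$ outside the exceptional null sets, with

$$
1<w<e,\qquad(\nu s^2+\|\boldsymbol\vartheta\|^2)w<1 .
$$

By (A.5) and Lemma A.2(i), $\|\boldsymbol\theta\|_1/u$ converges in probability to a constant below one, and $\|\boldsymbol\theta\|_e/u\to\infty$. By (A.2) and (A.11),

$$
P^Z\{\sigma>e,\ \|\boldsymbol\theta\|_e\ge3u\}\le e^{-3u^2/2}.
$$

By (A.10) and (A.11), $P^Z(B_\theta)\to0$. Since $\|\boldsymbol\theta\|_t$ increases in $t$, we conclude that $1<\sigma\le e$ with probability tending to one, and that $\|\boldsymbol\theta\|_\sigma/u\to1$. Hence

$$
\nu y(\sigma)^2+(\nu s^2+\|\boldsymbol\vartheta\|^2)\sigma\to1\quad\text{in probability}.
$$

In particular $y(\sigma)=O_P(1)$, so $\sigma\le w+o_P(1)$. The display then bounds $y(\sigma)$ away from zero, so $\sigma\to w$. Therefore $H\to h(w)$ in probability. Fatou's lemma in (A.6), together with Lemma A.2(ii), gives the claim. ∎

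**Proof of Theorem 3.1.** Part (iii) is contained in Lemma A.3. The upper bound in (i) follows from that lemma and stationarity. For the lower bound, consider the events that the first $t\ge1$ with $Q^-(t)\ge u^2$ lies in $(e^j,e^{j+1}]$, for $0\le j<n$. They are disjoint, and by scaling each has probability at least $P\{1<\sigma\le e\}$. Lemma A.4 now gives (i).

For (ii), let $n=\lceil u^4\rceil$ and $g=\lceil u^3\rceil$. Keep only those intervals $[e^{jn+g},e^{(j+1)n}]$ that lie in $[1,e^L]$. By (i), an exceedance elsewhere has probability $O((L/u+u^4)r(u))=o(1)$.

On the $j$th interval, replace $Q^-(t)$ by $\check Q_j(t-e^{jn})$, where $\check Q_j$ is the same functional of the Brownian increments after time $e^{jn}$. The resulting interval maxima are independent.

To bound the error, take $j=0$ by scaling. On $[e^i,e^{i+1}]$, normalize the scores and Gram matrices by $\operatorname{diag}(e^{i/2},e^i\mathbf I_p,e^{i/2}\mathbf I_q)$. The replacement deletes $[0,1]$ from the integrals, subtracts $\mathbf X(1)$ from $\mathbf X$, and changes $\rho t$ to $\rho(t-1)$. The supremum of the resulting change in the normalized quantities has expectation $O(e^{-i/2})$. By Lemma A.1(ii) and (A.1), $(Q^-)^{1/2}$ changes by more than $e^{-\delta i}$ with probability at most $Ce^{-\delta i}$.

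Summing over $i\ge g$ and over $j$ gives a total probability $O(Le^{-\delta g})=o(1)$, because $L=O(e^{u^2/2})$. By (i), each of the $\lfloor L/n\rfloor$ independent maxima exceeds $(u\pm e^{-\delta g})^2$ with probability $(1+o(1))nr(u)$. This proves (ii). ∎

## Appendix B. Proofs of Theorems 2.1, 3.2, 4.1 and 4.2

Constants now depend only on $d$, $K$, $\alpha$ and the law of $\boldsymbol\eta_1$, unless stated otherwise. We write $\|\cdot\|_{L^k}$ for moment norms. Assumptions 2.1–2.3 imply that, for $1\le h\le N$ and $0\le i\le N$,

$$
\sum_{l=0}^{h-1}\phi_j^{2l}\asymp\min(h,n_j),\qquad|\phi_j^h-1|\le Ch/n_j,\qquad\|v_{i,j}\|_{L^4}\le Cn_j^{1/2}. \tag{B.1}
$$

Let $I_k^+=(0,k]$ and $I_k^-=(N-k,N]$. Write $\mathbf A_k^\pm$, $\hat{\mathbf G}_k^\pm$ and $\mathbf S_k^\pm$ for the sums of $\mathbf x_i\mathbf x_i^\top$, $\mathbf x_i\mathbf x_i^\top\hat\epsilon_i^2$ and $\mathbf x_i\epsilon_i$ over $I_k^\pm$. Put $g^+=g_0(0)$, $g^-=g_0(1)$ and

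$$
M_k^\pm=\|(\mathbf A_k^\pm)^{-1/2}\mathbf S_k^\pm\|/g^\pm .
$$

Both $M_k^\pm$ and $T_N(k)$ are invariant under invertible linear maps of the regressors, including random ones.

On a window $(a,a+h]$ we use normalized regressors $\tilde{\mathbf x}_i$. The intercept is unchanged. The $j$th predictor becomes $(v_{i-1,j}-v_{a,j})/h^{1/2}$ if $n_j\ge h$, and $v_{i-1,j}/n_j^{1/2}$ otherwise. The $\tilde{\mathbf x}_i$ are predictable, and (B.1) gives $\|\tilde{\mathbf x}_i\|_{L^4}\le C$.

A *scale* is either $N$ or a power of two in $[\log N,N]$. For a scale $h$ and $h/2\le k\le h$, we use the normalization of the window $I_h^\pm$.

**Lemma B.1.** *Fix $\varkappa>0$. Let $I\subset(a,a+h]$ be an interval with at least $\varkappa h$ elements, and put $\tilde{\mathbf A}=h^{-1}\sum_{i\in I}\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top$. Then, with $C$ depending also on $\varkappa$,*

$$
P\{\lambda_{\min}(\tilde{\mathbf A})<1/x\}\le C(x^{-1/3}+1/h).
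$$

*Proof.* For an integer $n\le\varkappa h/4$, take $n$ disjoint subintervals of $I$ of length $2b$, where $b\asymp h/n$. Fix a unit vector $\mathbf w=(w_0,\mathbf w')$ and let $f_i=\mathbf w^\top\tilde{\mathbf x}_i$.

Condition on the past at the start of one subinterval, and let $i$ be in its second half. Then $f_i$ is a constant plus a linear form in independent innovations. By (B.1) and Assumption 2.1, its conditional variance is at least $\|\mathbf w'\|^2/(Cn)$. Its conditional fourth moment is at most $C$ times the square of its conditional second moment. The Minkowski and Paley–Zygmund inequalities show that the sum of $f_i^2$ over this half exceeds $b\|\mathbf w'\|^2/(Cn)$ with conditional probability at least $1/C$. Conditioning successively on the $n$ subintervals gives

$$
P\{\mathbf w^\top\tilde{\mathbf A}\mathbf w<\|\mathbf w'\|^2/(Cn^2)\}\le e^{-n/C}.
$$

On the event $\|\tilde{\mathbf A}\|\le n$ we also have $(\mathbf w^\top\tilde{\mathbf A}\mathbf w)^{1/2}\ge\varkappa^{1/2}|w_0|-n^{1/2}\|\mathbf w'\|$. Combining the two bounds,

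$$
P\{\mathbf w^\top\tilde{\mathbf A}\mathbf w<1/(Cn^3),\ \|\tilde{\mathbf A}\|\le n\}\le e^{-n/C}.
$$

Use a net of the unit sphere with mesh a small multiple of $n^{-4}$, and note that $P\{\|\tilde{\mathbf A}\|>n\}\le C/n$. We obtain $P\{\lambda_{\min}(\tilde{\mathbf A})<1/(Cn^3)\}\le C/n$. Now choose $n$ of order $\min(x^{1/3},h)$. ∎

Let $m_N=\exp((\log\log\log N)^2)$. Then $m_N\le\log N$ for large $N$, and $m_N^{-\delta}\log\log N\to0$ for every $\delta>0$. Call $k\in[\log N,N]$ *regular* if it lies outside $[n/m_N,nm_N]$ for each $n\in\{1,n_1,\dots,n_{d-1},N\}$.

**Lemma B.2.** *Under $H_0$, the following hold.*

*(i) The maximum of $T_N(k)$ over those $k\in[\log N,N-\log N]$ for which $\min(k,N-k)$ is not regular is $o_P((\log\log N)^{1/2})$.*

*(ii) Uniformly in $\log N\le k\le N/m_N$,*

$$
T_N(k)=M_k^++O_P(m_N^{-\delta})(1+M_k^+),\qquad T_N(N-k)=M_k^-+O_P(m_N^{-\delta})(1+M_k^-).
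$$

*Proof.* A sum over $I_k^-$ is a difference of two forward partial sums in $I_h^-$. Doob's inequality therefore applies at both ends and gives

$$
E\max_{k\le h}\Big\|\sum_{I_k^\pm}\tilde{\mathbf x}_i\epsilon_i\Big\|^2+E\max_{k\le h}\Big\|\sum_{I_k^\pm}\tilde{\mathbf x}_i\tilde{\mathbf x}_i^\top\big(\epsilon_i^2-g_0^2(i/N)\big)\Big\|^2\le Ch. \tag{B.2}
$$

Together with Lemma B.1, this yields

$$
P\Big\{\max_{h/2\le k\le h}M_k^\pm>x\Big\}\le C(x^{-\delta}+1/h). \tag{B.3}
$$

At the scale $N$ we have $\max_i\|\tilde{\mathbf x}_i\|=O_P(N^{1/4})$, so Lemma B.1 and (B.2) also give

$$
\max_i|\hat\epsilon_i-\epsilon_i|=O_P(N^{-1/4}). \tag{B.4}
$$

Now use Lemma B.1 with $x=h^{1/8}$, and bound the second maximum in (B.2) by $h^{3/4}$. The exceptional probabilities sum to $o(1)$ over all scales. By (B.4), it follows that uniformly in $\log N\le k\le N$,

$$
\Big\|(\mathbf A_k^\pm)^{-1/2}\Big(\hat{\mathbf G}_k^\pm-\sum_{I_k^\pm}g_0^2(i/N)\mathbf x_i\mathbf x_i^\top\Big)(\mathbf A_k^\pm)^{-1/2}\Big\|=O_P((\log N)^{-\delta}). \tag{B.5}
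$$

We have $\mathbf Z_k=(\mathbf I-\mathbf P_k)\mathbf S_k^+-\mathbf P_k\mathbf S_{N-k}^-$. The Cauchy–Schwarz inequality gives

$$
T_N(k)^2\le\|(\hat{\mathbf G}_k^+)^{-1/2}\mathbf S_k^+\|^2+\|(\hat{\mathbf G}_{N-k}^-)^{-1/2}\mathbf S_{N-k}^-\|^2 .
$$

By (B.5), with probability tending to one, $T_N(k)\le C(M_k^++M_{N-k}^-)$ for all $k$. The non-regular lengths are covered by $O(\log m_N)$ scales, so (B.3) proves (i).

For (ii), let $\mathbf F=\mathbf A_k^{1/2}\mathbf A_N^{-1/2}$. Lemma B.1 at the scale $N$ and the monotonicity of $\mathbf A_k$ give $\max_{k\le N/m_N}\|\mathbf F\|^2=O_P(1/m_N)$. Moreover,

$$
\mathbf A_k^{-1/2}\mathbf Z_k=\mathbf A_k^{-1/2}\mathbf S_k^+-\mathbf F\mathbf A_N^{-1/2}\mathbf S_N^+
$$

and

$$
\begin{aligned}
\mathbf A_k^{-1/2}\hat{\boldsymbol\Sigma}_k\mathbf A_k^{-1/2}={}&(\mathbf I-\mathbf F\mathbf F^\top)\mathbf A_k^{-1/2}\hat{\mathbf G}_k\mathbf A_k^{-1/2}(\mathbf I-\mathbf F\mathbf F^\top)\\
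&+\mathbf F\mathbf A_N^{-1/2}(\hat{\mathbf G}_N-\hat{\mathbf G}_k)\mathbf A_N^{-1/2}\mathbf F^\top .
\end{aligned}
$$

By (B.5) and Assumption 2.2, this matrix is $(g^+)^2\mathbf I+O_P(m_N^{-\delta})$. This proves the first assertion in (ii). Interchanging the two subsamples changes only the sign of $\mathbf Z_k$, so the second follows in the same way. ∎

Let $n'<n''$ be consecutive values among $1,n_1,\dots,n_{d-1},N$. If there are regular integers between them, they form an interval $[k',k'']$, which we call a *range*. On it, $J(t)=J:=\{j:n_j\ge n''\}$.

**Lemma B.3.** *On an enlarged probability space, each range and each sign can be assigned a copy of $Q^\pm$, with $p=|J|$ and $\rho=\rho_J$, such that the copies are independent and*

$$
\sup_{k'\le t\le k''}\big|M^\pm_{\lfloor t\rfloor}-Q^\pm(t)^{1/2}\big|=O_P(m_N^{-\delta}).
$$

*Proof.* Fix a range and an end of the sample. Rescale so that all the $g_j$ equal one at that end. The *distance* of observation $i$ is $i$ at the left end and $N+1-i$ at the right end.

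Put $b=\lceil n'\rceil$. Let the block $B_l$ consist of the observations with distance in $(b(l-1)^2,bl^2]$, and stop at the first $l$ with $bl^2\ge2n''/m_N$. For large $N$, the blocks with $l\ge2$ that belong to different ranges or ends are disjoint.

For a scale $h$ such that $[h/2,h]$ meets the range, put $\varepsilon_h=b/h+h/n''$. Then $\sum_h\varepsilon_h^\delta=O(m_N^{-\delta})$. So it suffices to show that the error on $[h/2,h]$ exceeds $\varepsilon_h^\delta$ with probability $O(\varepsilon_h^\delta)$.

*Step 1: simplifying the regressors.* For $j\notin J$ we have $|\phi_j|\le1-1/(Cb)$. Let $\boldsymbol\Psi$ be the covariance matrix of $(n_j^{-1/2}\sum_{r\ge0}\phi_j^r\eta_{r+1,j})_{j\notin J}$. By Assumption 2.1, $\boldsymbol\Psi$ and $\boldsymbol\Psi^{-1}$ are bounded. For $i\in B_l$, define

$$
\boldsymbol\psi_i=\boldsymbol\Psi^{-1/2}\Big(n_j^{-1/2}\sum_{r\in B_l,\ r<i}\phi_j^{\,i-1-r}\eta_{r,j}\Big)_{j\notin J}.
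$$

These are the short memory predictors, restarted in each block. They are centered, have bounded fourth moments, and satisfy $\sum_{i\in B_l}\|E\boldsymbol\psi_i\boldsymbol\psi_i^\top-\mathbf I\|\le Cb$.

On $I_h^\pm=(a,a+h]$, replace the coordinates $j\in J$ of $\tilde{\mathbf x}_i$ by $h^{-1/2}\sum_{a<r<i}\eta_{r,j}$. Replace the other predictors by $\boldsymbol\Psi^{1/2}\boldsymbol\psi_i$, and replace $\epsilon_i$ by $\eta_{i,0}$. We bound the mean squared changes, averaged over the window, using (B.1). Setting $\phi_j=1$ for $j\in J$ costs $O(h/n'')$. The restarts cost $O((b/h)^{1/2})$. Freezing the volatilities costs $O((h/N)^{2\alpha})$.

By the Doob and Cauchy–Schwarz inequalities, the largest change in the normalized scores and Gram matrices has expectation $O(\varepsilon_h^\delta)$. Lemma B.1, (B.2) and (A.1) show that the effect on $M_k^\pm$ is of the permitted size.

By linear invariance we may now use $\boldsymbol\psi_i$ itself. We may also assume that $\boldsymbol\eta_{i,J}=(\eta_{i,j})_{j\in J}$ has identity covariance and that $E\boldsymbol\eta_{i,J}\eta_{i,0}=(\rho_J,0,\dots,0)^\top$.

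*Step 2: the coupling.* The block sums $\boldsymbol\zeta_l=\sum_{i\in B_l}(\eta_{i,0},\boldsymbol\eta_{i,J},\boldsymbol\psi_i\eta_{i,0})$ are independent and centered. Divide $B_l$ into $\lfloor l^{1/2}\rfloor$ pieces of equal length and a remainder of length $O(bl^{1/2})$. Restarting $\boldsymbol\psi_i$ in every piece and dropping the remainder changes $\boldsymbol\zeta_l$ by $O(bl^{1/2})$ in mean square.

The sums over the pieces are then i.i.d., and after standardization they have bounded fourth moments, by Burkholder's inequality. Their covariance per observation is that of $(W,\mathbf X,\mathbf B)(1)$, except for an error $O(l^{-1/2})$ in the last diagonal block. The cross-covariances with that block vanish because $E\boldsymbol\psi_i=\mathbf 0$.

We use Theorem 1 of Bonis (2020). In a fixed dimension, it states that the normalized sum of $n$ i.i.d. centered vectors with identity covariance and bounded fourth moment is within quadratic Wasserstein distance $Cn^{-1/2}$ of the standard normal law. If $\rho_J=1$, we apply it after dropping the redundant coordinate $\eta_{i,0}$. Coupling each block separately, we obtain Gaussian vectors $\boldsymbol\zeta_l'$ with the law of $(W,\mathbf X,\mathbf B)(|B_l|)$ and

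$$
E\|\boldsymbol\zeta_l-\boldsymbol\zeta_l'\|^2\le C|B_l|\,l^{-1/2}. \tag{B.6}
$$

The pairs consisting of the innovations in $B_l$ and $\boldsymbol\zeta_l'$ are independent over $l$. For bounded $l$ the bound (B.6) is trivial, and we take $\boldsymbol\zeta_1'$ independent of everything else. Interpolating with independent Brownian bridges gives $(W,\mathbf X,\mathbf B)$. The Brownian motions of different ranges and ends are independent.

*Step 3: comparing scores and Gram matrices.* Index the observations by their distance $r$, writing $\eta_{(r),0}$, $\boldsymbol\psi_{(r)}$ and so on. Let $\hat{\mathbf U}_r$ be the partial sums of the vectors that make up the $\boldsymbol\zeta_l$, and let $\hat{\mathbf X}_r$ be their $J$-part.

The window meets $n\asymp(h/b)^{1/2}$ blocks, each of length at most $Ch/n$. Within one block, the oscillations of $\hat{\mathbf U}$ and of the Brownian motion have $L^4$ norm $O((h/n)^{1/2})$. The largest of these oscillations therefore has $L^4$ norm $O(h^{1/2}n^{-1/4})$. Using (B.6) and Doob's inequality at the block ends, we get

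$$
\Big\|\sup_{t\le h}\|\hat{\mathbf U}_{\lfloor t\rfloor}-(W,\mathbf X,\mathbf B)(t)\|\Big\|_{L^2}\le Ch^{1/2}n^{-1/4}. \tag{B.7}
$$

At the left end, the $J$-part of the regressor is $h^{-1/2}\hat{\mathbf X}_{r-1}$. At the right end it is $h^{-1/2}(\hat{\mathbf X}_h-\hat{\mathbf X}_r)$, and because there is an intercept it may be replaced by $h^{-1/2}\hat{\mathbf X}_r$. The corresponding score at the right end is

$$
h^{-1}\sum_{r\le k}\hat{\mathbf X}_{r-1}\eta_{(r),0}+h^{-1}\sum_{r\le k}\boldsymbol\eta_{(r),J}\,\eta_{(r),0}.
$$

The second term is $(k/h)(\rho_J,0,\dots,0)^\top$, up to an error whose maximum has $L^2$ norm $O(h^{-1/2})$. This accounts for the term $\rho t$ in $\mathbf S^-$. At the left end only the first term is present.

To compare the first term with $h^{-1}\int_0^t\mathbf X\,dW$, freeze both integrands at the previous block end $t_l=b(l-1)^2$. The two errors are martingales whose maxima have $L^2$ norm $O(n^{-1/2})$. At the block ends, the frozen sums differ by

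$$
h^{-1}\sum_l\Big[(\hat{\mathbf X}_{t_l}-\mathbf X(t_l))\zeta_{l,0}+\mathbf X(t_l)(\zeta_{l,0}-\zeta'_{l,0})\Big].
$$

This is a martingale in $l$. By (B.6) and (B.7), its maximum has $L^2$ norm $O(n^{-1/4})$. By the oscillation bound, an incomplete block contributes $O(n^{-1/4})$ in $L^1$.

The other coordinates of the score, and the Gram entries that do not involve $\boldsymbol\psi$, are controlled by (B.7). It remains to bound

$$
h^{-1}\sum_{r\le k}\boldsymbol\psi_{(r)},\qquad h^{-1}\sum_{r\le k}(\boldsymbol\psi_{(r)}\boldsymbol\psi_{(r)}^\top-\mathbf I),\qquad h^{-3/2}\sum_{r\le k}\boldsymbol\psi_{(r)}\hat{\mathbf X}_r^\top,
$$

with $\hat{\mathbf X}_{r-1}$ in the last sum at the left end. The second sum has bias $O(nb/h)=O(1/n)$. Freezing $\hat{\mathbf X}$ in the third sum costs $O(n^{-1/2})$ in $L^1$. After these adjustments, all three sums are martingales over the blocks, with increments of $L^2$ norm $O(1/n)$. Incomplete blocks are controlled by

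$$
\Big\|\max_l\sum_{i\in B_l}(1+\|\boldsymbol\psi_i\|^2)\Big\|_{L^2}\le Chn^{-1/2}.
$$

Thus all three maxima have expectation $O(n^{-1/2})$.

The normalized scores and Gram matrices therefore differ from those of $(\mathbf S^\pm,\mathbf V)$ by an error whose supremum has expectation $O(\varepsilon_h^{1/8})$. Lemma A.1(ii) and (A.1) complete the proof. ∎

**Proof of Theorem 3.2.** For $u\ge1$,

$$
2\lambda_d(u)\log N\le\Lambda_N(u)\le C\lambda_{2d+1}(u)\log N. \tag{B.8}
$$

Hence $u_N^2\sim2\log\log N$. Passing to a subsequence, we may assume that the number of ranges and their sets $J$ do not depend on $N$.

By Lemmas B.2 and B.3, $P\{T_N\le u_N\}$ is bounded above and below, up to $o(1)$, by products over the ranges and signs of probabilities

$$
P\Big\{\sup_{k'\le t\le k''}Q^\pm(t)^{1/2}<u_N+o(1/u_N)\Big\}.
$$

A shift of order $o(1/u_N)$ changes each $\lambda_m(u_N)$ by a factor $1+o(1)$. Put $L=\log(k''/k')$.

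If $\rho_J=0$, Theorem 3.1(ii) shows that the two signs together contribute the factor $\exp(-2L(1+p/d)\lambda_d(u_N))+o(1)$.

If $\rho_J>0$, then $L\lambda_{d+p+2}(u_N)=O(1)$, so $L\lambda_{d+p}(u_N)\to0$ and $L\lambda_d(u_N)\to0$. By Theorem 3.1(iii), the left end contributes $1-o(1)$. By Theorem 3.1(ii), the right end contributes $\exp(-L\kappa_p\rho_J^{p+2}\lambda_{d+p+2}(u_N))+o(1)$.

In both cases the exponent agrees, up to $o(1)$, with the part of (3.1) over that range. The complement of the ranges has logarithmic measure $O(\log\log N)$. Since $\lambda_d(u_N)=O(1/\log N)$, it contributes $o(1)$ to (3.1). The product therefore tends to $e^{-\lambda}$. ∎

**Proof of Theorem 2.1.** Let $D=d+p+2$ and $u_N=(x+b_D(\log N))/a(\log N)$. Then $\lambda_D(u_N)\log N\to e^{-x}$. We have $J(t)=J$ on an interval of logarithmic length $(\gamma+o(1))\log N$. For larger $t$ we have $p(t)<p$, and the smaller values of $t$ form a bounded set. Thus $\Lambda_N(u_N)\to\gamma\kappa_p\rho_J^{p+2}e^{-x}$, and Theorem 3.2 gives the first claim.

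For the second claim, fix $0<z<1$ and add $N^{\gamma z}$ to the list of values that define regular lengths and ranges. Lemmas B.2 and B.3 are unaffected. There are now two ranges with index set $J$ at the right end. Their normalized maxima are asymptotically independent, with distribution functions $\exp(-z\lambda e^{-x})$ and $\exp(-(1-z)\lambda e^{-x})$, where $\lambda=\gamma\kappa_p\rho_J^{p+2}$. The normalized maximum over all other $k$ tends to $-\infty$ in probability. Hence $P\{N-\hat k\le N^{\gamma z}\}\to z$. ∎

**Proof of Theorem 4.1.** It suffices to consider an arbitrary sequence of admissible parameters. By Lemma B.1 at the scale $N$, the numerator of $\hat n_j$ has exact order $Nn_j$ in probability. For the denominator, write

$$
v_{i,j}-v_{i-1,j}=g_j(i/N)\eta_{i,j}+(\phi_j-1)v_{i-1,j}. \tag{B.9}
$$

The last term is predictable and has $L^2$ norm $O(n_j^{-1/2})$. The cross term in the sum of squares is $O_P(N^{1/2})$, so the denominator has exact order $N$. Hence $\log(\hat n_j/n_j)=O_P(1)$, and the estimated set $\hat J(t)$ differs from $J(t)$ only on a set of logarithmic measure $O_P(1)$.

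If $t\ge\log N$, every $j\in J(t)$ has $n_j\ge\log N$. By (B.4), (B.9) and Assumption 2.2,

$$
\hat\rho_{J(t)}=\rho_{J(t)}+O_P((\log N)^{-\delta}).
$$

Let $u_N$ be as in Theorem 3.2. The error above is $o_P(1/u_N)$. So wherever $t\ge\log N$ and $\hat J(t)=J(t)$, the ratio of the estimated to the true integrand in (3.1) tends to one, even if $\rho_{J(t)}=0$. The remaining values of $t$ contribute $o_P(1)$. Thus $\hat\Lambda_N(u_N)\to\lambda$ in probability.

By monotonicity, with probability tending to one, $\hat c_N$ lies between the roots of $\Lambda_N(u)=-\log(1-\omega)\pm\varepsilon$. Apply Theorem 3.2 to these roots and let $\varepsilon\to0$. ∎

**Proof of Theorem 4.2.** The bounds (B.8) also hold for $\hat\Lambda_N$, so $\hat c_N\sim(2\log\log N)^{1/2}$ whatever the data. Let $\bar{\mathbf x}_i=\mathbf D_N^{-1}\mathbf x_i$. These vectors are related to the $\tilde{\mathbf x}_i$ of the scale $N$ by a linear map that is $O_P(1)$ together with its inverse.

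Let $\hat{\boldsymbol\beta}$ be the least squares estimator, and put $\Theta=\max_r\|\mathbf D_N(\boldsymbol\beta_r-\hat{\boldsymbol\beta})\|$. The triangle inequality and the hypothesis give $N\Theta^2/\log\log N\to\infty$. We have

$$
\mathbf D_N^{-1}(\mathbf Z_{k_r}-\mathbf Z_{k_{r-1}})=\sum_{k_{r-1}<i\le k_r}\bar{\mathbf x}_i\epsilon_i+\Big(\sum_{k_{r-1}<i\le k_r}\bar{\mathbf x}_i\bar{\mathbf x}_i^\top\Big)\mathbf D_N(\boldsymbol\beta_r-\hat{\boldsymbol\beta}).
$$

The first sum is $O_P(N^{1/2})$, and $\mathbf Z_0=\mathbf Z_N=\mathbf 0$. Lemma B.1 therefore gives

$$
N\Theta=O_P(1)\max_{1\le r\le R}\|\mathbf D_N^{-1}\mathbf Z_{k_r}\|.
$$

Also $\mathbf D_N^{-1}\mathbf P_{k_r}\mathbf D_N=O_P(1)$ and $\hat\epsilon_i^2\le2\epsilon_i^2+2\|\bar{\mathbf x}_i\|^2\Theta^2$, so

$$
\|\mathbf D_N^{-1}\hat{\boldsymbol\Sigma}_{k_r}\mathbf D_N^{-1}\|=O_P(N)(1+\Theta^2).
$$

It follows that $N^{1/2}\Theta/(1+\Theta)=O_P(1)\,T_N$. Hence $T_N/\hat c_N\to\infty$ in probability. ∎

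## References

Andrews, D. W. K. (1993). Tests for parameter instability and structural change with unknown change point. *Econometrica* 61, 821–856.

Aue, A., Horváth, L., Hušková, M. and Kokoszka, P. (2008). Testing for changes in polynomial regression. *Bernoulli* 14, 637–660.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields* 178, 827–860.

Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis*. Wiley.

Darling, D. A. and Erdős, P. (1956). A limit theorem for the maximum of normalized sums of independent random variables. *Duke Mathematical Journal* 23, 143–155.

Davis, R. A., Huang, D. and Yao, Y.-C. (1995). Testing for a change in the parameter values and order of an autoregressive model. *Annals of Statistics* 23, 282–304.

Dickey, D. A. and Fuller, W. A. (1981). Likelihood ratio statistics for autoregressive time series with a unit root. *Econometrica* 49, 1057–1072.

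Dierickx, G. and Einmahl, U. (2018). A general Darling–Erdős theorem in Euclidean space. *Journal of Theoretical Probability* 31, 1142–1165.

Georgiev, I., Harvey, D. I., Leybourne, S. J. and Taylor, A. M. R. (2018). Testing for parameter instability in predictive regression models. *Journal of Econometrics* 204, 101–118.

Hansen, B. E. (2000). Testing for structural change in conditional models. *Journal of Econometrics* 97, 93–115.

Heinrichs, F. and Mies, F. (2026). Self-normalised change point tests that remain pivotal under non-stationarity. arXiv:2610.39404.

Hoga, Y. (2024). Persistence-robust break detection in predictive CoVaR regressions. arXiv:2410.05861.

Horváth, L., Rice, G. and Zhao, Y. (2025). Detecting multiple change points in linear models with heteroscedasticity. arXiv:2505.01296.

Horváth, L., Trapani, L. and VanderDoes, J. (2024). The maximally selected likelihood ratio test in random coefficient models. *Econometrics Journal* 27, 384–411.

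Karatzas, I. and Shreve, S. E. (1991). *Brownian Motion and Stochastic Calculus*, 2nd edition. Springer.

Katsouris, C. (2023). Predictability tests robust against parameter instability. arXiv:2307.15151.

Lai, T. L. and Siegmund, D. (1977). A nonlinear renewal theory with applications to sequential analysis I. *Annals of Statistics* 5, 946–954.

Paye, B. S. and Timmermann, A. (2006). Instability of return prediction models. *Journal of Empirical Finance* 13, 274–315.

Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Annals of Mathematical Statistics* 41, 1410–1429.

Stambaugh, R. F. (1999). Predictive regressions. *Journal of Financial Economics* 54, 375–421.
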